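\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\vw{{\bf w}} \def\vx{{\bf x}} \def\vy{{\bf y}}
\def\vz{{\bf z}} \def\ve{{\bf e}}
\def\bxi{\boldsymbol{\xi}}
\def\e{\varepsilon}
\def\R{\mathbb{R}} \def\T{\mathbb{T}}
\def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\ones{\mathbf{1}}
\def\calF{\mathcal{F}} \def\calG{\mathcal{G}}
\def\calB{\mathcal{B}} \def\calV{\mathcal{V}}
\def\TV{\mathrm{TV}} \def\loc{\mathrm{loc}}

\title{On Distributed Annealing for Global Optimization\\ of Nonsmooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies distributed annealing, in which networked agents combine consensus, gradient steps and decaying Gaussian noise to minimize a nonconvex sum on $\R^d$. Existing guarantees need every local objective to be twice differentiable with a Lipschitz gradient. We show that the only local regularity needed is a weak gradient in $L^p_{\loc}$ for some $p>d$. This admits all locally Lipschitz objectives. Unless the iterates escape to infinity, the law of each agent approaches the current Gibbs measure in total variation. A growth condition excludes escape and yields a rate. The exponent is sharp: for $d\ge2$ the algorithm can converge to a nonminimizer of a continuous objective whose gradient is in $L^p_{\loc}$ for every $p<d$.
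\end{abstract}

\section{Introduction}
We ask when a network of $N$ agents can find a global minimizer of
\begin{equation}\label{eq:U}
U(x)=\sum_{n=1}^N U_n(x),
\end{equation}
where $U_n:\R^d\to\R$ is known only to agent $n$ and may be neither convex nor differentiable. Such sums arise when training data are spread over many devices. Rectified linear units, hinge losses and sparsity penalties all make the summands nonsmooth.

Decentralized methods for Lipschitz nonconvex objectives are known to reach approximate stationary points \cite{chen,wan}. To reach global minima, one classically adds slowly decaying noise to the gradient. For smooth functions this has been analyzed in continuous time \cite{CHS,HKS,FMT,FT} and in discrete time \cite{GM}. More recent centralized work gives rates \cite{TZ}, convergence in total variation \cite{BP}, and results for degenerate minima \cite{WZ}, again for smooth functions. Langevin algorithms with discontinuous gradients have been studied at a fixed temperature \cite{JS,JLMS}, and Euler schemes with measurable drift on bounded time intervals \cite{BJ,JM}.

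Our subject is the distributed annealing algorithm of Swenson, Kar, Poor and Moura \cite{SKPM},
\begin{equation}\label{eq:alg}
\vx_n(t+1)=\vx_n(t)-\beta_t\sum_{\ell\in\Omega_n}\big(\vx_n(t)-\vx_\ell(t)\big)
-\alpha_t\big(g_n(\vx_n(t))+\bxi_n(t)\big)+\gamma_t\vw_n(t).
\end{equation}
Here $\Omega_n$ is the set of neighbors of agent $n$, $g_n$ is the gradient of $U_n$, $\bxi_n(t)$ is gradient noise, and $\vw_n(t)$ is injected Gaussian noise. Swenson, Sridhar and Poor \cite[Theorem 1]{SSP} replaced the bounded-gradient-dissimilarity condition of \cite{SKPM} by coercivity and radial monotonicity of each $U_n$. Their conclusion is that each agent converges in law to the zero-temperature limit of the Gibbs measures.

Both papers require each $U_n$ to be $C^2$ with a globally Lipschitz gradient, and their method depends on this. They use consensus to replace $\sum_n g_n(\vx_n(t))$ by the gradient of $U$ at the network average, and then apply \cite{GM}. The replacement breaks down without continuity. For $U_1(x)=x^2+|x|$ and $U_2(x)=-|x|$, it makes an error close to $2$ whenever two nearby agents lie on opposite sides of the origin. The gradient of a general Lipschitz function may be discontinuous everywhere.

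Our main result, Theorem \ref{thm:main}, removes the smoothness assumption without smoothing, clipping or otherwise changing \eqref{eq:alg}. It suffices that $U_n\in W^{1,p}_{\loc}$ for some $p>d$. Theorem \ref{thm:sharp} shows that no $p<d$ suffices, even for continuous objectives. To our knowledge both statements are new even when $N=1$. We do not settle the endpoint $p=d$. Theorem \ref{thm:main} also strengthens \cite{SSP} in the smooth case. It drops individual coercivity and the angle condition on $\nabla U$, lowers the cooling constant, allows gradient noise of infinite variance, and gives a total variation rate. The rate is polynomial in $t$ for suitable step sizes.

The proof draws on several earlier ideas. Expanding an Euler scheme and a diffusion around the heat kernel is the method of Bencheikh and Jourdain \cite{BJ}. Jourdain and Menozzi \cite{JM} extended it to truncated drifts under the condition of Krylov and R\"ockner \cite{KR}, which here reads $p>d$. We expand around the linear consensus dynamics, and find that the marginal laws of all agents approximately solve the same integral equation. The long-time analysis follows Holley, Kusuoka and Stroock \cite{HKS}. Localization on a torus, and the alternative between escape and success, follow \cite{FMT,FT}.

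Section \ref{sec:main} states the assumptions and results. Section \ref{sec:analysis} contains the proofs of the two theorems. We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $\|\cdot\|_{\TV}$ for the largest absolute mass that a signed measure gives to a Borel set.

\section{Assumptions and Main Result}\label{sec:main}
The first assumption is our only local regularity requirement.

\begin{assumption}\label{as:reg}
For some $p\in(d,\infty)$, each $U_n$ belongs to $W^{1,p}_{\loc}(\R^d)$. The map $g_n:\R^d\to\R^d$ is any Borel version of its weak gradient.
\end{assumption}

By Morrey's inequality we may take $U_n$ continuous. A locally Lipschitz function satisfies the assumption for every $p$. The next assumption concerns only the sum \eqref{eq:U}.

\begin{assumption}\label{as:sum}
$U$ is coercive, $\min U=0$, and $e^{-bU}$ is integrable for some $b>0$. The critical depth
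$$
c_*=\sup_{x,x'}\Big(\inf_{\varphi}\max_{0\le s\le1}U(\varphi(s))-U(x)-U(x')\Big)
$$
is finite, where $\varphi$ ranges over continuous paths from $x$ to $x'$.
\end{assumption}

Three further assumptions describe the algorithm. We write $\vx_t,\bxi_t,\vw_t\in\R^{Nd}$ for the stacked vectors. The initial state $\vx_1$ is deterministic and arbitrary.

\begin{assumption}\label{as:graph}
The communication graph is fixed, undirected and connected.
\end{assumption}

\begin{assumption}\label{as:weights}
The weights are positive and, for large $t$,
\begin{equation}\label{eq:weights}
\alpha_t=\frac{c_\alpha}{t^{a}},\qquad \beta_t=\frac{c_\beta}{t^{\tau_\beta}},\qquad
\gamma_t^2=\frac{c_\gamma^2}{t^{a}\log\Lambda_t},\qquad
\Lambda_t=\begin{cases}\log t,&a=1,\\ t^{1-a},&a<1.\end{cases}
\end{equation}
Here $0<\tau_\beta<a\le1$ and, with $q$ as in Assumption \ref{as:noise},
\begin{equation}\label{eq:a}
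4(1-a)<(a-\tau_\beta)\min\{1-\sqrt{d/p},\ q-1\}.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:noise}
There are $\sigma$-algebras $\calF_t\subset\calG_t\subset\calF_{t+1}$ such that $\bxi_t$ is $\calG_t$-measurable, while $\vw_t$ is standard Gaussian, $\calF_{t+1}$-measurable and independent of $\calG_t$. For some $q\in(1,2]$ and some nondecreasing $\Gamma:[0,\infty)\to(0,\infty)$,
$$
\E(\|\bxi_t\|^q\mid\calF_t)\le\Gamma(\|\vx_t\|)^q\ \text{ for all }t,\qquad
\|\E(\bxi_t\mid\calF_t)\|\le\Gamma(\|\vx_t\|)\Lambda_t^{-3}\ \text{ for large }t.
$$
\end{assumption}

The last assumption serves only to return the iterates from infinity.

\begin{assumption}\label{as:growth}
We have $\tau_\beta<a(1-\frac d{2p})$. There are $K,R_0>0$ such that $\Gamma(s)\le K(1+s)$ for all $s$ and, whenever $\|x\|,\|x'\|\ge R_0$,
$$
\|g_n(x)-g_n(x')\|\le K(1+\|x-x'\|),\qquad \Big\langle x,\sum_n g_n(x)\Big\rangle\ge\|x\|^2/K .
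$$
\end{assumption}

The schedule of \cite{SSP} has $a=1$ and $\tau_\beta<1/2$. It satisfies \eqref{eq:a} and the first condition of Assumption \ref{as:growth} for all $p>d$ and $q>1$. For locally Lipschitz objectives and $q=2$, taking $p$ large allows every $\tau_\beta\in(0,1)$ and every $a\in(\frac{4+\tau_\beta}5,1]$. As an example, all conditions on the objectives hold, up to an additive constant, if $U_n(x)-\lambda_n\|x\|^2$ is globally Lipschitz, $g_n(x)-2\lambda_nx$ is bounded, and $\sum_n\lambda_n>0$. Individual $\lambda_n$ may be negative.

\subsection{Main Convergence Result}
Put $c=c_\gamma^2/c_\alpha$ and define
$$
\bar\vx_t=\frac1N\sum_{n=1}^N\vx_n(t),\qquad
\calB=\Big\{\sup_t\|\vx_t\|<\infty\Big\}.
$$
For large $t$, let $\pi_t$ be the probability measure with density proportional to $\exp(-2\alpha_tU/\gamma_t^2)=\Lambda_t^{-2U/c}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:reg}--\ref{as:noise} hold, and let $c>2c_*$.
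\begin{enumerate}
\item[(i)] We have $\P(\calB)>0$. Almost surely, $\|\vx_t\|\to\infty$ outside $\calB$, and $\vx_n(t)-\bar\vx_t\to0$ on $\calB$. For every $n$,
$$
\lim_{t\to\infty}\big\|\P(\vx_n(t)\in\cdot\mid\calB)-\pi_t\big\|_{\TV}=0.
$$
\item[(ii)] If Assumption \ref{as:growth} also holds, then $\P(\calB)=1$ and, for every $n$ and every $\zeta<1-2c_*/c$,
$$
\big\|\P(\vx_n(t)\in\cdot)-\pi_t\big\|_{\TV}=O(\Lambda_t^{-\zeta}).
$$
\end{enumerate}
\end{theorem}

Part (i) puts no restriction on the growth of the gradients. The conditioning is then necessary, since explicit gradient steps diverge with positive probability already for $U(x)=x^4$.

The value $2c_*$ is the classical threshold for the annealing diffusion \cite{HKS}. The theorem of \cite{SSP} requires $c>C_0$, with the constant of \cite{CHS,GM}. That constant is $C_0=\frac32\sup(I(x,x')-2U(x'))$, where $x,x'$ range over critical points and $I(x,x')$ is the long-time minimal action $\frac12\int\|\dot\varphi+\nabla U(\varphi)\|^2$ from $x$ to $x'$. A path has action at least twice the height it climbs. Taking for $x'$ a global minimizer and for $x$ the bottom of any other well gives $C_0\ge3c_*$. Part (b) of the next corollary therefore contains \cite[Theorem 1]{SSP}.

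\begin{corollary}\label{cor}
(a) Under the hypotheses of Theorem \ref{thm:main}(ii), $\P(U(\vx_n(t))>\eta)=O(\Lambda_t^{-\zeta})$ for all $\eta>0$ and $\zeta<\min\{1-2c_*/c,\,2\eta/c\}$.

(b) Let Assumptions \ref{as:reg}--\ref{as:weights} hold with $a=1$ and $c>2c_*$. Let each $g_n$ be Lipschitz, with $\liminf_{\|x\|\to\infty}\langle x,\nabla U(x)\rangle/\|x\|^2>0$. Let $\bxi_t$ and $\vw_t$ be $\calF_{t+1}$-measurable and possibly dependent. Suppose that $\E(\bxi_t\mid\calF_t)=0$, that $\E(\|\bxi_t\|^2\mid\calF_t)$ is uniformly bounded, and that $\vw_t$ is standard Gaussian and independent of $\calF_t$. If $\pi_t$ has a weak limit $\pi$, then each $\vx_n(t)$ converges in law to $\pi$.
\end{corollary}

\begin{proof}
Part (a) follows from $\pi_t(U>\eta)\le\Lambda_t^{-2\eta/c+o(1)}$.

For (b) we only need to remove the dependence between the two noises. With $W_t$ and $g$ as in \eqref{eq:compact} below, let $\ve_1=0$ and $\ve_{t+1}=\frac t{t+1}W_t\ve_t+\alpha_t\bxi_t$. For large $t$,
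$$
\E(\sqrt{t+1}\,\|\ve_{t+1}\|^2\mid\calF_t)\le\sqrt t\,\|\ve_t\|^2+Ct^{-3/2},
$$
so $\sup_tt^{1/4}\|\ve_t\|<\infty$ almost surely. The process $\vx_t'=\vx_t+\ve_t$ solves \eqref{eq:alg} with the $\calF_t$-measurable gradient noise
$$
\bxi_t'=g(\vx_t)-g(\vx_t')+\frac{W_t\ve_t}{(t+1)\alpha_t},\qquad \|\bxi'_t\|\le C\|\ve_t\|.
$$
Following the truncation idea of \cite{SKPM}, replace $\bxi'_t$ by zero whenever $\|\bxi_t'\|>K't^{-1/4}$. Theorem \ref{thm:main}(ii) applies to the resulting recursion, with $\calG_t=\calF_t$ and $p$ large. Its solution equals $\vx'$ at all times with probability tending to one as $K'\to\infty$. Since $\ve_t\to0$, the claim follows.
\end{proof}

Our second theorem shows that the exponent in Assumption \ref{as:reg} cannot be taken below $d$.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $\bxi_t\equiv0$. Take any connected graph on $N\ge1$ agents and any positive weights of the form \eqref{eq:weights} with $a=1$ and $\tau_\beta\in(0,1)$. There are continuous functions $U_n$ with the following properties.
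\begin{enumerate}
\item[(i)] Each $U_n$ is smooth away from the origin, is quadratic or zero outside a ball, and belongs to $W^{1,p}_{\loc}$ for all $1\le p<d$.
\item[(ii)] Assumption \ref{as:sum} holds, $c>2c_*$, and $U$ has a unique global minimizer $x_*\ne0$.
\item[(iii)] With positive probability, $\vx_n(t)\to0$ for all $n$.
\end{enumerate}
\end{theorem}

\section{Convergence Analysis}\label{sec:analysis}
We first treat periodic objectives. Lemmas \ref{lem:density}--\ref{lem:osc} compare the network with a diffusion over short windows, and Lemma \ref{lem:diffusion} shows that this diffusion anneals. Lemma \ref{lem:local} joins the windows and removes periodicity. Together with the drift bound of Lemma \ref{lem:drift}, it yields Theorem \ref{thm:main}. Section \ref{sec:sharp} proves Theorem \ref{thm:sharp}.

From the annealing literature we use one result.

\begin{lemma}[{\cite[Theorem 1.14 and Remark 1.16]{HKS}; see also \cite[Lemma 12]{FT}}]\label{lem:HKS}
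Let $V_0$ be smooth on a flat torus, and let $c_0$ be the critical depth of $V_0-\min V_0$. For each $\eta>0$ and all large $b$, the probability measure $\pi\propto e^{-bV_0}$ satisfies $\mathrm{Var}_\pi f\le e^{b(c_0+\eta)}\int\|\nabla f\|^2d\pi$ for all smooth $f$.
\end{lemma}

\subsection{Notation}
Let $L$ be the graph Laplacian and $\lambda_2$ its smallest positive eigenvalue (put $\lambda_2=1$ if $N=1$). Matrices of size $N$ act blockwise on $\R^{Nd}$, and $u^\top\vx=\sum_nu_n\vx_n$ for $u\in\R^N$. With $W_t=I-\beta_tL$ and $g(\vx)=(g_n(\vx_n))_n$, the algorithm reads
\begin{equation}\label{eq:compact}
\hat\vx_{t+1}=W_t\vx_t-\alpha_t(g(\vx_t)+\bxi_t),\qquad \vx_{t+1}=\hat\vx_{t+1}+\gamma_t\vw_t .
\end{equation}
The point $\hat\vx_{t+1}$ is $\calG_t$-measurable. For large $t$, the matrix $W_t$ is doubly stochastic and positive semidefinite. Put $\Phi_{t,j}=W_{t-1}\cdots W_j$ and $\vy_t=\vx_t-\ones\otimes\bar\vx_t$.

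By \eqref{eq:a} we can fix $\theta$ with $\frac{4(1-a)}{a-\tau_\beta}<\theta<\min\{1-\sqrt{d/p},\,q-1\}$. Set
$$
r=(1-\theta)p,\qquad \mu=\frac d{2r},\qquad \nu=\frac{1+\theta}2+\mu .
$$
Then $2\mu+\theta<1$, so $\nu<1$ and $\mu+\theta<1$. Define
$$
h_t=\frac{\gamma_t^2}N,\qquad s_t=\sum_{j<t}h_j,\qquad b_t=\frac{\alpha_t}{\gamma_t^2}=\frac{\log\Lambda_t}c,\qquad \Delta_t=\frac{h_t}{\beta_t}.
$$
Thus $s_t$ is the accumulated variance of the averaged noise, and $\Delta_t$ is the consensus time on that clock. Let $t(s)=j$ for $s\in[s_j,s_{j+1})$. Since $\theta(a-\tau_\beta)/2>2(1-a)$, there is $\kappa\in(0,1/2)$ such that, for large $t$,
\begin{equation}\label{eq:eps}
\max\{\Delta_t^{\theta/2},\ \alpha_t^\theta,\ \Lambda_t^{-3}\}\le\e_t:=\Lambda_t^{-2-2\kappa}.
\end{equation}

Put $\delta_t=\Lambda_t^{-\kappa}$. An integer interval $[k,m]$ is a \emph{window} if $\delta_k\le s_m-s_k\le3\delta_k$. All statements below concern sufficiently large $k$. Then $h_k\ll\Delta_k\ll\delta_k$, so any interval $[k,t]$ with $s_t-s_k\ge\delta_k$ can be cut into consecutive windows. A window has $m\le2k$, so the sequences above vary on it by bounded factors. Also $\Lambda_{j+1}-\Lambda_j\asymp\alpha_j=Nb_jh_j$, which gives $\delta_k\Lambda_k^{-2}\le C(\Lambda_k^{-1}-\Lambda_m^{-1})$. Hence consecutive windows with left endpoints $k_0<k_1<\cdots$ satisfy
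\begin{equation}\label{eq:sum}
\sum_i\delta_{k_i}\Lambda_{k_i}^{-2}\le C/\Lambda_{k_0}.
\end{equation}

\subsection{Periodic Objectives}
In this subsection the $U_n$ are periodic, with period torus $\T$, and $\|\cdot\|_r$ is the norm of $L^r(\T)$. A \emph{periodic process started at $k$} is a solution of \eqref{eq:compact} for $t\ge k$ that satisfies Assumption \ref{as:noise} with constant $\Gamma$, and has $\vx_k=\hat\vx_k+\gamma_{k-1}\vw_{k-1}$ for some $\calG_{k-1}$-measurable $\hat\vx_k$. It is then also a periodic process started at any later time. It remains one after conditioning on an event in $\calG_{k-1}$. Constants $C$ do not depend on $k$ or on the law of $\hat\vx_k$.

Let $H_vf(x)=\E f(x+\sqrt vZ)$, where $Z$ is standard Gaussian. For $i\in\{0,1\}$ and $0<v\le v'\le1$,
\begin{align}
\|\nabla^iH_vf\|_\infty&\le Cv^{-\mu-i/2}\|f\|_r,\label{eq:heat1}\\
\|\nabla^iH_vf(x)-\nabla^iH_{v'}f(x')\|&\le Cv^{-\mu-(i+\theta)/2}\big(\|x-x'\|^\theta+(v'-v)^{\theta/2}\big)\|f\|_r.\label{eq:heat2}
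\end{align}
The first bound is H\"older's inequality, and holds for $i=2$ as well. The second follows by interpolation and $H_{v'}=H_{v'-v}H_v$.

In Lemmas \ref{lem:density}--\ref{lem:osc}, fix a window $[k,m]$ and a periodic process started at $k$. Shift the clock so that $s_k=0$, and drop the index $k$ from $\delta,\Delta,\e$. With $\phi(s)=e^{-\lambda_2s/\Delta}$,
\begin{equation}\label{eq:mix}
\|\Phi_{t,j}-\ones\ones^\top/N\|\le\phi(s_t-s_j),\qquad \phi(s)\le\phi(s)^\theta\le C\e s^{-\theta/2}.
\end{equation}
Shifting the argument of $\phi$ by $O(h_k)$ changes its value by a bounded factor. For fixed $\lambda\in[0,1)$ and $0<s\le s_m$,
\begin{equation}\label{eq:beta}
b_m\int_0^s(s-\sigma)^{-\nu}\sigma^{-\lambda}d\sigma\le Cb_m\delta^{1-\nu}s^{-\lambda}=o(1)\,s^{-\lambda}\qquad(k\to\infty).
\end{equation}
Consequently, for a function $e\ge0$ on $(0,s_m]$ with $\sup_ss^\lambda e(s)<\infty$,
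\begin{equation}\label{eq:gronwall}
e(s)\le\eta s^{-\lambda}+Cb_m\int_0^s(s-\sigma)^{-\nu}e(\sigma)d\sigma\ \text{ for all }s
\quad\Longrightarrow\quad e(s)\le2\eta s^{-\lambda}.
\end{equation}

The first lemma shows that no agent concentrates on a small set.

\begin{lemma}\label{lem:density}
For every probability vector $u\in\R^N$, all $0<s\le s_m$ and all $k\le j\le m$,
\begin{align}
|\E f(u^\top\vx_{t(s)})|&\le Cs^{-\mu}\|f\|_r,\label{eq:dens}\\
\E\|g(\vx_{t(s)})\|^{1/(1-\theta)}&\le Cs^{-\mu},\label{eq:gmom}\\
\E\|\vy_j\|&\le\phi(s_j)\E\|\vy_k\|+C\sqrt\Delta.\label{eq:ymom}
\end{align}
\end{lemma}

\begin{proof}
Let $M(s)$ be the supremum of the left side of \eqref{eq:dens} over $u$ and over $\|f\|_r\le1$. Integrating out the last Gaussian increment, and using $\|u\|^2\ge1/N$, gives $M(s)\le Ch_k^{-\mu}$. So $M$ is bounded and \eqref{eq:dens} holds for $s<s_{k+1}$.

Now let $t=t(s)>k$. For $k\le j\le t$ define
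$$
u_j=\Phi_{t,j}^\top u,\qquad z_j=u_j^\top\vx_j,\qquad v_j=\sum_{i=j}^{t-1}\gamma_i^2\|u_{i+1}\|^2 .
$$
Each $u_j$ is a probability vector, and
$z_{j+1}=z_j-\alpha_ju_{j+1}^\top(g(\vx_j)+\bxi_j)+\gamma_ju_{j+1}^\top\vw_j$.
For $A\in\calF_k$ write $\E_A[\,\cdot\,]=\E[1_A\,\cdot\,]$. Since $\vw_j$ is independent of $\calG_j$, telescoping $\E_AH_{v_j}f(z_j)$ gives
\begin{equation}\label{eq:duhamel}
\E_Af(u^\top\vx_t)=\E_AH_{v_k}f(z_k)+\sum_{j=k}^{t-1}D_j,
\end{equation}
where
$$
D_j=\E_A\Big[H_{v_j}f\big(z_j-\alpha_ju_{j+1}^\top(g(\vx_j)+\bxi_j)\big)-H_{v_j}f(z_j)\Big].
$$
For $j<t$ and $\sigma\in[s_j,s_{j+1})$, monotonicity of $h$ gives
\begin{equation}\label{eq:vlow}
v_j\ge s_t-s_j\ge(s-\sigma)/2.
\end{equation}
Also $\E\|g(\vx_j)\|\le CM(\sigma)$, because $g_n\in L^r$. By \eqref{eq:heat1},
$$
M(s)\le Cs^{-\mu}+Cb_m\int_0^s(s-\sigma)^{-\nu}(M(\sigma)+1)\,d\sigma .
$$
Now \eqref{eq:beta} and \eqref{eq:gronwall} prove \eqref{eq:dens}. Taking $f=\|g_n\|^{1/(1-\theta)}\in L^r$ proves \eqref{eq:gmom}.

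Finally, unroll the recursion for $\vy_j$ and apply \eqref{eq:mix}. The Gaussian terms have total variance at most $C\sum_ih_i\phi(s_j-s_{i+1})^2\le C\Delta$. The terms containing $g$ and $\bxi$ have expected norm at most
$$
Cb_m\int_0^{s_j}\phi(s_j-\sigma)\sigma^{-\mu}d\sigma\le Cb_m\Delta^{1-\mu}\le C\sqrt\Delta,
$$
as one sees by splitting the integral at $\sigma=\Delta$. This proves \eqref{eq:ymom}.
\end{proof}

For smooth $V$ on $\T$, let $P_{k,m}$ be the transition operator from time $s_k$ to time $s_m$ of
\begin{equation}\label{eq:sde}
dX_s=-b_{t(s)}\nabla V(X_s)\,ds+d\mathbf B_s,
\end{equation}
where $\mathbf B$ is a Brownian motion. The next lemma is the key step. It compares each agent with this diffusion without ever comparing values of $g_n$ at two different points.

\begin{lemma}\label{lem:compare}
Suppose $\|\nabla V-\nabla U\|_p\le\e$ and $\E\|\vy_k\|\le Y$. For every $A\in\calF_k$, every probability vector $u$ and every Borel $f:\T\to[0,1]$,
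$$
\big|\E_Af(u^\top\vx_m)-\E_AP_{k,m}f(\bar\vx_k)\big|\le C\delta\Lambda_k^{-2}.
$$
The constant may depend on $Y$, but not on $V$.
\end{lemma}

\begin{proof}
We claim that, uniformly in $u$, in $\|f\|_r\le1$ and in $0<s\le s_m$,
\begin{equation}\label{eq:volterra}
\E_Af(u^\top\vx_{t(s)})=\E_AH_sf(\bar\vx_k)
-\int_0^sb_{t(\sigma)}\sum_n\E_A\big[\langle g_n,\nabla H_{s-\sigma}f\rangle(\vx_n(t(\sigma)))\big]d\sigma+O(\e s^{-\mu-\theta}).
\end{equation}
If $s<s_{k+1}$, the three displayed terms are each $O(s^{-\mu})$, and $s^\theta\le\e$. So assume $t=t(s)>k$, and start from \eqref{eq:duhamel}.

Let $j<t$ and $\sigma\in[s_j,s_{j+1})$. From \eqref{eq:mix} and the identity $\|u_i\|^2=1/N+\|u_i-\ones/N\|^2$ we get
\begin{equation}\label{eq:close}
\|u_{j+1}-\ones/N\|\le C\e(s-\sigma)^{-\theta/2},\qquad |v_j-(s-\sigma)|\le C\Delta .
\end{equation}
We transform $D_j$ in four steps, using \eqref{eq:eps} and \eqref{eq:vlow} throughout. Each step makes an error of at most $C\alpha_j\e(s-\sigma)^{-\nu}\sigma^{-\mu-\theta}$.
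\begin{enumerate}
\item Expand to first order at $z_j$. By \eqref{eq:heat2}, the remainder is at most $Cv_j^{-\nu}\alpha_j^{1+\theta}\E\|g(\vx_j)+\bxi_j\|^{1+\theta}$. The expectation is $O(\sigma^{-\mu})$ by \eqref{eq:gmom}, since $1+\theta\le\min\{q,1/(1-\theta)\}$.
\item Discard the linear term in $\bxi_j$. Here $z_j$ and $A$ are $\calF_j$-measurable, and $\|\E(\bxi_j\mid\calF_j)\|\le C\e$.
\item Replace the weights $u_{j+1}$ by $\ones/N$, using \eqref{eq:heat1}, \eqref{eq:gmom} and \eqref{eq:close}.
\item In the term containing $g_n(\vx_n(j))$, replace $\nabla H_{v_j}f(z_j)$ by $\nabla H_{s-\sigma}f(\vx_n(j))$. For this use \eqref{eq:heat2}, \eqref{eq:close}, the bound $\|z_j-\vx_n(j)\|\le2\|\vy_j\|$, and
$$
\E\big[\|g(\vx_j)\|\,\|\vy_j\|^\theta\big]\le\big(\E\|g(\vx_j)\|^{1/(1-\theta)}\big)^{1-\theta}(\E\|\vy_j\|)^\theta\le C\e\sigma^{-\mu-\theta/2},
$$
which follows from Lemma \ref{lem:density} and \eqref{eq:mix}.
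\end{enumerate}
Since $\alpha_j/N=b_jh_j$, the result is
$$
D_j=-b_jh_j\Big(\sum_n\E_A\big[\langle g_n,\nabla H_{s-\sigma}f\rangle(\vx_n(j))\big]+O\big(\e(s-\sigma)^{-\nu}\sigma^{-\mu-\theta}\big)\Big).
$$
Average over $\sigma\in[s_j,s_{j+1})$ and sum over $j$. This gives the integral in \eqref{eq:volterra} over $[0,s_t]$. On the remaining interval $[s_t,s]$ we have $s-\sigma\le\Delta$, so the integrand there is $O(b_m\e(s-\sigma)^{-\nu}\sigma^{-\mu})$. By \eqref{eq:beta}, all these errors total $O(\e s^{-\mu-\theta})$. Lastly, $\|z_k-\bar\vx_k\|\le C\phi(s)\|\vy_k\|$ and $|v_k-s|\le C\Delta$. So \eqref{eq:heat2} and \eqref{eq:mix} give $\E_AH_{v_k}f(z_k)=\E_AH_sf(\bar\vx_k)+O(\e s^{-\mu-\theta})$. This proves \eqref{eq:volterra}.

Now run \eqref{eq:sde} from $X_0=\bar\vx_k$ with an independent Brownian motion. For smooth $f$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\E_Af(X_s)=\E_AH_sf(\bar\vx_k)-\int_0^sb_{t(\sigma)}\E_A\big[\langle\nabla V,\nabla H_{s-\sigma}f\rangle(X_\sigma)\big]d\sigma .
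\end{equation}
As $\nabla V$ is bounded, this implies $|\E_Af(X_s)|\le C_Vs^{-\mu}\|f\|_r$, and \eqref{eq:ito} extends to $f\in L^r$. Define
$$
e(s)=\sup_u\sup_{\|f\|_r\le1}\big|\E_Af(u^\top\vx_{t(s)})-\E_Af(X_s)\big|,
$$
so that $\sup_ss^\mu e(s)<\infty$. Subtract \eqref{eq:ito} from \eqref{eq:volterra}, writing $\nabla V=\sum_ng_n+(\nabla V-\nabla U)$. The function $\langle g_n,\nabla H_{s-\sigma}f\rangle$ has $L^r$ norm at most $C(s-\sigma)^{-\nu}$. Its expectations at $\vx_n(t(\sigma))$ and at $X_\sigma$ therefore differ by at most $C(s-\sigma)^{-\nu}e(\sigma)$. By \eqref{eq:dens}, the term containing $\nabla V-\nabla U$ is at most $C\e(s-\sigma)^{-\nu}(e(\sigma)+\sigma^{-\mu})$. Thus
$$
e(s)\le C\e s^{-\mu-\theta}+Cb_m\int_0^s(s-\sigma)^{-\nu}e(\sigma)\,d\sigma .
$$
By \eqref{eq:gronwall}, $e(s_m)\le C\e\delta^{-1}=C\delta\Lambda_k^{-2}$.
\end{proof}

We also need to control the path between the endpoints of a window.

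\begin{lemma}\label{lem:osc}
For each $\eta>0$,
$$
\P\Big(\max_{k\le j\le m}\|\vx_j-\Phi_{j,k}\vx_k\|>\eta\Big)\le C_\eta\,\delta\Lambda_k^{-2}.
$$
\end{lemma}

\begin{proof}
Let $G_i=\alpha_i\|g(\vx_i)\|$ and $S_j=\sum_{i=k}^{j-1}(\gamma_i\vw_i-\alpha_i\bxi_i)$. On each eigenspace of $L$, the matrix $\Phi_{j,i}$ is a scalar in $[0,1]$ that is monotone in $i$. Summation by parts therefore bounds the maximum in the lemma by $\sum_{k\le i<m}G_i+C\max_j\|S_j\|$.

The Gaussian part of $S$ exceeds a fixed level with probability at most $Ce^{-c_1/\delta}$, for some $c_1>0$. The conditional means of the $\bxi_i$ contribute $o(1)$. By Burkholder's inequality, the maximum of the remaining martingale has $(1+\theta)$th moment at most $C\sum_i\alpha_i^{1+\theta}\le C\e$. Since $\e\le\delta\Lambda_k^{-2}$, it remains to bound $\P(\sum_iG_i>\eta/2)$.

We use Khasminskii's iteration \cite{Kh}. Fix an integer $J\ge6/\kappa$ and let $\eta'=\eta/(4J)$. By \eqref{eq:gmom},
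$$
\P(\max_iG_i>\eta')\le C\sum_i\E G_i^{1+\theta}\le C\e .
$$
Next, apply \eqref{eq:gmom} to the process started at $j+1$, conditioned on an arbitrary event in $\calF_j$. Boundedly many windows cover $[j+1,m]$, so
$$
\E\Big(\sum_{j<i<m}G_i\,\Big|\,\calF_j\Big)\le Cb_m\delta^{1-\mu}\le\delta^{1/2}.
$$
Let $T_0=k$, and let $T_{l+1}$ be the first $j<m$ with $\sum_{T_l<i\le j}G_i>\eta'$, or $\infty$ if there is none. Markov's inequality at each $T_l$ gives $\P(T_J<\infty)\le(\delta^{1/2}/\eta')^J\le C\Lambda_k^{-3}$. If $T_J=\infty$ and all $G_i\le\eta'$, then $\sum_iG_i\le2J\eta'=\eta/2$.
\end{proof}

From now on fix $\omega\in(2c_*/c,1)$. The following version of the $L^2$ argument of \cite{HKS} is uniform over smooth approximations of $U$.

\begin{lemma}\label{lem:diffusion}
Suppose the periodic function $U$ has minimum $0$ and critical depth at most $c_*$. Let $t\ge k$, and let $V$ be smooth with $b_t\|V-U\|_\infty\le1$. For a law $\rho$ with bounded density on $\T$, put
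$$
\pi_j^V\propto e^{-2b_jV},\qquad \chi_j=\Big\|\frac{d(\rho P_{k,j})}{d\pi_j^V}-1\Big\|_{L^2(\pi^V_j)}.
$$
Then for $k\le j\le t$, with $C$ independent of $V$, $\rho$ and $t$,
$$
\chi_j\le\chi_k\exp\big(\Lambda_k^{1-\omega}-\Lambda_j^{1-\omega}\big)+C\Lambda_j^{\omega-1}.
$$
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $2(c_*+7\eta)/c<\omega$, and fix a smooth $V_0$ with $\|V_0-U\|_\infty\le\eta$. Its critical depth is at most $c_*+4\eta$. Passing from $\pi_j^{V_0}$ to $\pi_j^V$ multiplies the Poincar\'e constant by at most $\exp(2b_j\operatorname{osc}(V-V_0))\le e^{4b_j\eta+4}$. By Lemma \ref{lem:HKS}, the generator of \eqref{eq:sde} on $[s_j,s_{j+1})$, which is reversible for $\pi_j^V$, has spectral gap at least $\Lambda_j^{-2(c_*+7\eta)/c}$.

Let $d_j=\Lambda_{j+1}-\Lambda_j\asymp h_j\log\Lambda_j$. The $j$th time step contracts the $L^2(\pi_j^V)$ distance by the factor $\exp(-3d_j\Lambda_j^{-\omega})$ or better. Moreover $|\log(d\pi^V_{j+1}/d\pi^V_j)|\le Cd_j/\Lambda_j$. The triangle inequality gives
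$$
\chi_{j+1}\le\exp(-2d_j\Lambda_j^{-\omega})\chi_j+Cd_j/\Lambda_j .
$$
A large multiple of $\Lambda_j^{\omega-1}$ is a supersolution of this recursion, because $\Lambda_j^{\omega-1}-\Lambda_{j+1}^{\omega-1}=o(d_j/\Lambda_j)$. The lemma follows, since $\sum_{i=k}^{j-1}d_i\Lambda_i^{-\omega}\ge\Lambda_j^{1-\omega}-\Lambda_k^{1-\omega}$.
\end{proof}

\subsection{Proof of the Main Result}
We return to the original objectives. One late visit to a bounded set is enough for the algorithm to succeed with high probability.

\begin{lemma}\label{lem:local}
Let Assumptions \ref{as:reg}--\ref{as:noise} hold, with $c>2c_*$. For each $R>0$ there are $C_R$ and $k_R$ with the following property. If $k\ge k_R$, $A\in\calG_{k-1}$, $\P(A)>0$ and $\|\hat\vx_k\|\le R$ on $A$, then
\begin{align}
\P(\calB\cap\{\vy_t\to0\}\mid A)&\ge1-C_R/\Lambda_k,\label{eq:loc1}\\
\|\P(\vx_n(t)\in\cdot\mid A)-\pi_t\|_{\TV}&\le C_R(\Lambda_k^{-1}+\Lambda_t^{\omega-1})\quad\text{whenever }\Lambda_t\ge2\Lambda_k.\label{eq:loc2}
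\end{align}
\end{lemma}

\begin{proof}
We work conditionally on $A$.

\emph{Step 1: a periodic modification.} Put
$$
M_1=\max_{B_{R+2}}U,\qquad D=2r+2M_1/c,\qquad M_2=1+c(D+3).
$$
Choose $R_2\ge R+2$ with $\{U\le M_2\}\subset B_{R_2}$, and let $R_3=R_2+R+3$. Choose $M_3>\max\{M_2,\max_{B_{R_3}}U\}$, and then $R_4$ with $\{U\le M_3\}\subset B_{R_4}$. Let $\psi_0$ be smooth, equal to one on $B_{R_4}$ and to zero outside $B_{R_4+1}$. Define
$$
\tilde U=\min\{U,M_3\},\qquad \tilde U_n=\psi_0U_n\quad(n\ge2),\qquad \tilde U_1=\tilde U-\sum_{n\ge2}\tilde U_n,
$$
and extend these functions periodically from the cube $[-R_4-2,R_4+2]^d$. They belong to $W^{1,p}(\T)$. The critical depth of $\tilde U$ is at most $c_*$, since paths below level $M_3$ are unchanged and no path rises above $M_3$.

Choose versions of $\nabla\tilde U_n$ equal to $g_n$ on $B_{R_3}$. Consider the periodic process started from $\vx_k$ and driven by $\vw_j$ and $\bxi_j1\{\max_n\|\vx_n(j)\|\le R_3\}$. It coincides with the original process until an agent leaves $B_{R_3}$. In Steps 2 and 3, $\vx$ denotes this periodic process.

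\emph{Step 2: comparison over many windows.} Fix $t$ with $\Lambda_t\ge2\Lambda_k$, and cut $[k,t]$ into windows with endpoints $k=k_0<\dots<k_I=t$. Since $\Lambda_{k_1}=\Lambda_k+o(1)$, we have $I\ge2$. Let $\mathcal E$ be the event that $\|\gamma_{k-1}\vw_{k-1}\|\le1$ and that the maximum in Lemma \ref{lem:osc} is at most $1$ in every window. By \eqref{eq:sum}, $\P(\mathcal E)\ge1-C/\Lambda_k$. On $\mathcal E$ we have $\|\vy_{k_{i+1}}\|\le\frac12\|\vy_{k_i}\|+1$, hence $\|\vy_{k_i}\|\le R+2$, and
\begin{equation}\label{eq:path}
\bar\vx_{k_0},\bar\vx_{k_1}\in B_{R+2},\qquad \|\bar\vx_{k_{i+1}}-\bar\vx_{k_i}\|\le1,\qquad
\max_{k_i\le j\le k_{i+1}}\|\vx_n(j)-\bar\vx_{k_i}\|\le R+3 .
\end{equation}
Similarly, \eqref{eq:ymom} gives $\E\|\vy_{k_i}\|\le R+2$ for all $i$.

The density of $\bar\vx_{k_1}$ on $\T$ exceeds $\Lambda_k^{2r}$ on a set of volume at most $\Lambda_k^{-2r}$. By \eqref{eq:dens}, this set has probability at most $C\delta_k^{-\mu}\Lambda_k^{-2}$. So the law of $\bar\vx_{k_1}$ is within $C/\Lambda_k$ in total variation of a law $\rho$ supported in $B_{R+2}$ with density at most $2\Lambda_k^{2r}$.

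By mollification, choose a smooth $V$ with $\|V-\tilde U\|_\infty+\|\nabla V-\nabla\tilde U\|_p\le\Lambda_t^{-3}$. Start \eqref{eq:sde} at time $s_{k_1}$ with law $\rho$, and write $X^i$ for its position at time $s_{k_i}$. For Borel sets $E_1,\dots,E_I\subset\T$,
\begin{equation}\label{eq:skeleton}
\big|\P(\bar\vx_{k_i}\in E_i\text{ for }1\le i<I,\ \vx_n(t)\in E_I)-\P(X^i\in E_i\text{ for }1\le i\le I)\big|\le C/\Lambda_k .
\end{equation}
To see this, set $F_I=1$ and $F_i=P_{k_i,k_{i+1}}(1_{E_{i+1}}F_{i+1})$. For $i=I-1,\dots,1$, apply Lemma \ref{lem:compare} on $[k_i,k_{i+1}]$ to the function $1_{E_{i+1}}F_{i+1}$ and the event $\{\bar\vx_{k_l}\in E_l,\ 1\le l\le i\}$. Use the $n$th coordinate vector for $u$ in the last window, and $u=\ones/N$ in the others. Sum the errors by \eqref{eq:sum}, and replace the law of $\bar\vx_{k_1}$ by $\rho$.

\emph{Step 3: confinement.} On $B_{R+2}$ the density of $\pi^V_{k_1}$ is at least $\Lambda_k^{-2M_1/c}/C$. Lemma \ref{lem:diffusion} therefore applies from time $k_1$ with $\chi_{k_1}\le C\Lambda_k^D$. It gives $\chi_j\le C\Lambda_k^D$ for $k_1\le j\le t$, and $\chi_t\le C\Lambda_t^{\omega-1}$. Since $\{\tilde U\le1\}$ has positive volume, $\pi_j^V(\tilde U>M_2)\le C\Lambda_j^{-2(M_2-1)/c}$. By the Cauchy--Schwarz inequality,
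$$
\P(\tilde U(X^i)>M_2)\le(1+\chi_{k_i})\,\pi^V_{k_i}(\tilde U>M_2)^{1/2}\le C\Lambda_{k_i}^{-3}.
$$
Combine this with \eqref{eq:sum} and \eqref{eq:skeleton}. With probability at least $1-C/\Lambda_k$, the event $\mathcal E$ holds and every $\bar\vx_{k_i}$ with $i<I$ lies in a periodic copy of $B_{R_2}$. Distinct copies are at distance at least $4$. By \eqref{eq:path}, these points then lie in $B_{R_2}$ itself, and all agents stay in $B_{R_3}$ throughout $[k,t]$.

\emph{Step 4: conclusion.} The constant in Step 3 does not depend on $t$. So, with probability at least $1-C/\Lambda_k$, the periodic and original processes coincide and stay bounded forever. Along an infinite sequence of windows, the maxima in Lemma \ref{lem:osc} tend to zero almost surely, by \eqref{eq:sum} and the Borel--Cantelli lemma. As $\Phi_{k_{i+1},k_i}$ at least halves the disagreement, the periodic process reaches consensus almost surely. This proves \eqref{eq:loc1}.

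Regard $\pi_t^V$ as a measure on the cube. By \eqref{eq:skeleton} and Step 3, the law of the original $\vx_n(t)$ is within $C(\Lambda_k^{-1}+\Lambda_t^{\omega-1})$ of $\pi_t^V$. On $\{U\le M_2\}$, the unnormalized densities of $\pi_t^V$ and $\pi_t$ have ratio $1+O(\Lambda_t^{-1})$. Both measures give mass $O(\Lambda_t^{-1})$ to the complement; for $\pi_t$ this uses the integrability in Assumption \ref{as:sum}. This proves \eqref{eq:loc2}.
\end{proof}

The next lemma supplies the required visits under the growth condition. Let $\calV(\vx)=(1+\|\vx\|^2)^{1/2}$.

\begin{lemma}\label{lem:drift}
Under Assumptions \ref{as:reg}--\ref{as:growth} there are $R,c_2>0$ such that, for large $t$,
$$
\E(\calV(\hat\vx_{t+1})\mid\calG_{t-1})\le(1-c_2\alpha_t)\calV(\hat\vx_t)+1\{\|\hat\vx_t\|\le R\}.
$$
\end{lemma}

\begin{proof}
Write $g_n=g_n^0+g_n^1$, where $g_n^1(x)=g_n(x)1\{\|x\|<R_0\}$ lies in $L^p(\R^d)$. For all $x,x'$ we have $\|g_n^0(x)-g_n^0(x')\|\le C(1+\|x-x'\|)$ and $\langle x,\sum_ng_n^0(x)\rangle\ge\|x\|^2/K-C$. Abbreviate $\calV=\calV(\vx_t)$. Since $W_t\vx_t=\ones\otimes\bar\vx_t+W_t\vy_t$,
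$$
\langle W_t\vx_t,g^0(\vx_t)\rangle\ge\frac{\|\bar\vx_t\|^2}K-C(1+\|\vy_t\|)\calV\ge\frac{\calV^2}{2NK}-C(1+\|\vy_t\|^2).
$$
Also $\|W_t\vx_t\|^2\le\|\vx_t\|^2-\lambda_2\beta_t\|\vy_t\|^2$ and $\alpha_t=o(\beta_t)$. So, for large $t$, the point $\vx'=W_t\vx_t-\alpha_tg^0(\vx_t)$ satisfies
$$
\frac\calV2\le\calV(\vx')\le\Big(1-\frac{\alpha_t}{4NK}\Big)\calV+C\alpha_t-\frac{\lambda_2\beta_t\|\vy_t\|^2}{4\calV}.
$$
The elementary inequality $\calV(\vx'+\vz)\le\calV(\vx')+\langle\vx',\vz\rangle/\calV(\vx')+2\|\vz\|^q\calV(\vx')^{1-q}$ shows that adding $-\alpha_t\bxi_t$ costs $o(\alpha_t)\calV$ in conditional mean. As $\calV$ is $1$-Lipschitz, for some $c_2>0$,
$$
\E(\calV(\hat\vx_{t+1})\mid\calF_t)\le(1-2c_2\alpha_t)\calV+C\alpha_t+\alpha_t\|g^1(\vx_t)\|-\frac{\lambda_2\beta_t\|\vy_t\|^2}{4\calV}.
$$

Now average over $\vw_{t-1}$. The mean of $\calV$ is at most $\calV(\hat\vx_t)+C\alpha_t$. By H\"older's inequality and the bound on $\tau_\beta$, the mean of $\alpha_t\|g^1(\vx_t)\|$ is at most $C\alpha_t\gamma_{t-1}^{-d/p}=o(\beta_t)$. This settles the case $\|\hat\vx_t\|\le R$.

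Let $\|\hat\vx_t\|>R$, with $R$ large. If no component of $\hat\vx_t$ lies in $B_{R_0+1}$, the conditional density of each agent is uniformly bounded on $B_{R_0}$, so the $g^1$ term has mean $O(\alpha_t)$. Otherwise $\|\vy_t\|^2\ge\calV$ whenever $\|\gamma_{t-1}\vw_{t-1}\|\le1$, and the last term outweighs the $g^1$ term in mean. In both cases the remaining $C\alpha_t$ is at most $c_2\alpha_t\calV(\hat\vx_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $T=T_{R,k}$ be the first $j\ge k$ with $\|\hat\vx_j\|\le R$. Then $\{T=j\}\in\calG_{j-1}$. As $k\to\infty$, the events $\{T<\infty\}$ decrease to $\mathcal R_R=\{\|\hat\vx_j\|\le R\text{ infinitely often}\}$. Since $\gamma_t\vw_t\to0$ almost surely, $\mathcal R_R$ increases to $\{\liminf\|\vx_t\|<\infty\}$ as $R\to\infty$, up to a null set.

Apply Lemma \ref{lem:local} on each event $\{T=j\}$. Letting $k\to\infty$ in \eqref{eq:loc1} shows that $\mathcal R_R\subset\calB\cap\{\vy_t\to0\}$ almost surely. This proves the two almost sure statements. By \eqref{eq:loc2} and dominated convergence,
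$$
\limsup_{t\to\infty}\big\|\P(\vx_n(t)\in\cdot\,,\,T<\infty)-\P(T<\infty)\pi_t\big\|_{\TV}\le C_R/\Lambda_k .
$$
Letting $k\to\infty$ and then $R\to\infty$ gives $\|\P(\vx_n(t)\in\cdot\,,\,\calB)-\P(\calB)\pi_t\|_{\TV}\to0$.

To see that $\P(\calB)>0$, choose a subset of the unit ball of $\R^{Nd}$, of positive volume, on which $g$ is bounded. With positive probability, $\vx_{k-1}$ lies in this set and $\|\bxi_{k-1}\|\le2\Gamma(1)$. For large $k$ this forces $\|\hat\vx_k\|\le2$, and \eqref{eq:loc1} applies.

(ii) Take $R$ from Lemma \ref{lem:drift}. The decomposition $g=g^0+g^1$ shows inductively that every $\hat\vx_t$ is integrable. The lemma then gives $\E\calV(\hat\vx_k)\le Ck$, and
$$
\P(T>l)\le Ck\prod_{j=k}^{l-1}(1-c_2\alpha_j)\le Ck\,e^{-c_3(\Lambda_l-\Lambda_k)}
$$
for some $c_3>0$. Hence $T<\infty$ almost surely for every large $k$, and $\P(\calB)=1$. Given $t$, choose $k$ and $l$ with $\Lambda_k\sim\eta\Lambda_t$ and $\Lambda_l\sim\Lambda_t/3$. Since $\log k\le C\Lambda_k$, a small fixed $\eta>0$ makes $\P(T>l)$ exponentially small in $\Lambda_t$. Applying \eqref{eq:loc2} on $\{T=j\}$ for $k\le j\le l$ bounds the total variation distance by $C\Lambda_t^{\omega-1}$. Finally, $\omega\in(2c_*/c,1)$ was arbitrary.
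\end{proof}

\subsection{Sharpness of the Exponent}\label{sec:sharp}
The counterexample uses ripples whose wavelength is comparable to one noise step. Gradient steps that do not resolve a fine scale are known to behave differently from the gradient flow \cite{KT}. Here they produce a net current, as in a Brownian ratchet \cite{Rei}, and the current reverses as the wavelength changes. Notation in this subsection is independent of the preceding proofs.

\begin{lemma}\label{lem:ratchet}
There are a smooth $2\pi$-periodic function $v$, an integer $\ell$, and constants $A>0$ and $0<2\eta<\sigma_-<\sigma_+$ with the following property. For independent standard Gaussians $Z_i$ and every $u_0\in\R$, the chain
\begin{equation}\label{eq:ratchet}
u_{i+1}=u_i-A\sigma^2v'(u_i)+\sigma Z_i
\end{equation}
has $\E(u_\ell-u_0)\le-2$ if $|\sigma-\sigma_-|\le2\eta$, and $\E(u_\ell-u_0)\ge2$ if $|\sigma-\sigma_+|\le2\eta$.
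\end{lemma}

\begin{proof}
First let $F$ be the periodic function equal to $1$ for $|u|<2\pi/3$ and to $-2$ on the rest of $[-\pi,\pi]$. It is even, has mean zero, and has a positive first cosine coefficient $a_1$. Moreover,
$$
J(\vartheta):=\frac1{2\pi}\int_{-\pi}^\pi\cos(u-\vartheta F(u))\,du=\frac{\sqrt3}{2\pi}(\cos\vartheta-\cos2\vartheta),
$$
so $J(\pi/2)>0>J(\pi)$. Mollify $F$ with a narrow even kernel, keeping these three strict inequalities, and let $v'=F$.

Put $\vartheta=A\sigma^2$, $\varrho=e^{-\sigma^2/2}$ and $Qf(u)=\E f(u-\vartheta F(u)+\sigma Z_0)$. As $\sigma\to\infty$, Fourier series give, uniformly in $u$ and $\vartheta$,
$$
QF(u)=a_1\varrho\cos(u-\vartheta F(u))+O(\varrho^4),\qquad
Qf(u)=\frac1{2\pi}\int_{-\pi}^\pi f+O(\varrho\|f\|_\infty)
$$
for periodic $f$. Thus $Q^2F=a_1\varrho(J(\vartheta)+O(\varrho))$. Since $Q$ is a Markov operator, the same estimate holds for $Q^iF$, uniformly in $i\ge2$.

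Take $\sigma_-$ large, $A=\pi/(2\sigma_-^2)$ and $\sigma_+=\sqrt2\sigma_-$. For large $\ell$, the quantity $\E(u_\ell-u_0)=-\vartheta\sum_{i<\ell}Q^iF(u_0)$ is at most $-3$ at $\sigma_-$ and at least $3$ at $\sigma_+$. It is continuous in $(\sigma,u_0)$ and periodic in $u_0$, which provides $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix a unit vector $x_*$ and let $\psi(r)=(\log r)^5/5$. Let $\psi_0:[0,\infty)\to[0,1]$ be smooth, equal to one near zero and supported in $[0,r_0]$. Set $U_n=0$ for $n\ge2$, and
$$
U_1(x)=\|x-x_*\|^2+\psi_0(\|x\|)\,\frac{Ac\,v(\psi(\|x\|))}{\log\log(1/\|x\|)},
$$
where the second term is zero at the origin. That term is continuous and tends uniformly to zero as $r_0\to0$. By convexity of the first term, $c_*$ is at most three times its supremum norm. So (ii) holds for small $r_0$. Near the origin $\|\nabla U_1(x)\|\le C\|x\|^{-1}\log^4\|x\|$, which gives (i).

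For (iii), define
$$
r_t=\|\vx_1(t)\|,\qquad u_t=\psi(r_t),\qquad \sigma_t=\gamma_t\psi'(r_t),\qquad Z_t=\langle\vw_1(t),\vx_1(t)\rangle/r_t .
$$
Each $Z_t$ is standard Gaussian and independent of $\calF_t$. Let $S=[\sigma_--2\eta,\sigma_++2\eta]$. If $\sigma_t\in S$, then $r_t\asymp\gamma_t\log^4t$ and $\log\log(1/r_t)\sim\log\log t$. We show that, with positive probability, $\sigma_t$ stays in $S$ from a large time $k$ on.

\emph{The good event.} Let $\check\vx_t$ and $\check\vw_t$ collect the components $n\ge2$. The corresponding principal submatrix $\check L$ of $L$ is positive definite. Define $\vz_k=0$ and $\vz_{t+1}=(I-\beta_t\check L)\vz_t+\gamma_t\check\vw_t$. These vectors are centered Gaussian. Since $1/t=o(\beta_t)$, induction gives $\E\|\vz_t\|^2\le C\gamma_t^2/\beta_t$.

Divide the times from $k$ on into epochs. An epoch starting at $t$ consists of $m_t=\lceil\log^2t\rceil$ blocks of $\ell$ steps. For a block starting at $j$, let $D_j$ be the $\ell$-step displacement of \eqref{eq:ratchet} started from $u_j$, driven by $Z_j,\dots,Z_{j+\ell-1}$, with $\sigma$ the point of $S$ nearest to $\sigma_j$. The variables $D_j-\E(D_j\mid\calF_j)$ are uniformly conditionally sub-Gaussian. Their sum over the epoch therefore exceeds $m_t/2$ in absolute value with probability at most $2e^{-c_4\log^2t}$, for some $c_4>0$.

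Let $\mathcal E$ be the event that this happens in no epoch, and that $\|\vw_1(t)\|\le\log t$ and $\|\vz_t\|\le\gamma_t\beta_t^{-3/4}$ for all $t\ge k$. For large $k$, a union bound gives $\P(\mathcal E\mid\calF_k)\ge1/2$. The state $\vx_k$ has an everywhere positive density. So with positive probability $\mathcal E$ holds, $\sigma_k\in[\sigma_-,\sigma_+]$ and $\|\check\vx_k\|\le\gamma_k$. We work on this event, on which all error terms below are bounded deterministically.

\emph{One step.} Suppose $\sigma_j\in S$ for $k\le j\le t$. The vector $\check\vx_j-\vz_j$ evolves by the contraction $I-\beta_j\check L$ with an input of size $O(\beta_jr_j)$. By induction it is $O(\gamma_j\log^4j)$. The consensus term of agent 1 is therefore $o(\gamma_t)$. Using $\gamma_t^2=c\alpha_t/\log\log t$, we obtain
$$
\vx_1(t+1)-\vx_1(t)=\gamma_t\big(\vw_1(t)-A\sigma_tv'(u_t)\vx_1(t)/r_t+o(1)\big).
$$
This step has length $O(\gamma_t\log t)=O(r_t\log^{-3}t)$. Along it, the Hessian of $\psi(\|x\|)$ is $O(\psi'(r_t)/r_t)$. Hence
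\begin{equation}\label{eq:phase}
u_{t+1}=u_t-A\sigma_t^2v'(u_t)+\sigma_tZ_t+o(1),\qquad \sigma_{t+1}=\sigma_t+O(\log^{-3}t).
\end{equation}

\emph{One epoch.} Suppose an epoch starts at $t$ with $\sigma_t\in[\sigma_-,\sigma_+]$, and $\sigma_j\in S$ for $k\le j\le t$. By \eqref{eq:phase}, $\sigma_j$ moves by $O(1/\log t)<\eta$ during the epoch, and so stays in $S$. Since $v'$ is Lipschitz, each block has $u_{j+\ell}-u_j=D_j+o(1)$.

If $\sigma_t\le\sigma_-+\eta$, Lemma \ref{lem:ratchet} shows that $u$ falls by at least $m_t$ over the epoch. As $\psi''(r)/\psi'(r)^2\sim-\log^{-4}r$, the quantity $\log\psi'(r_j)$ rises by at least a constant times $\log^{-2}t$. Meanwhile $\log\gamma_j$ falls by only $O(t^{-1}\log^2t)$, so $\sigma$ increases over the epoch. If $\sigma_t\ge\sigma_+-\eta$, then $u$ rises, and $\sigma$ decreases. In every case the epoch ends with $\sigma\in[\sigma_-,\sigma_+]$.

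By induction, $\sigma_t\in S$ for all $t\ge k$. Thus $r_t\to0$ and $\check\vx_t-\vz_t\to0$. The variance of the Gaussian vector $\vz_t$ decays polynomially, so $\vz_t\to0$ almost surely. This proves (iii).
\end{proof}

\end{document}
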